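# Debiasing Sketched Ridge Regression: A Short Proof by Interpolation in the Sketch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bias reduction theorem of Liu and Schäfer for sketched ridge regression. For a design matrix of rank $r$ and a Gaussian sketch of size $s\gtrsim r$, their theorem bounds the bias after $k$ bootstrap steps by a multiple of $(r/s)^{(k+2)/2}$. We truncate a geometric series, after which the bias is a polynomial in $r/s$ that vanishes to order $k+1$. This polynomial is bounded at $s=r,2r,3r,\dots$, so its coefficients are bounded. The argument needs neither random homotopies nor derivative estimates, and it gives the stronger rate $(r/s)^{k+1}$, in Euclidean norm and for every $s$. It also improves the rate for linear aggregation of $m$ Gaussian sketches from $(r/s)^{(m+1)/2}$ to $(r/s)^m$, with an analogous bound for general isotropic sketches.

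## 1 Introduction

Sketching speeds up ridge regression by replacing a tall matrix $A\in\mathbb R^{n\times r}$ with $SA$, where $S$ is a random matrix with $s$ rows. The solution depends nonlinearly on $S^\top S$. It is therefore biased in general, and averaging independent runs leaves this error in place.

Liu and Schäfer (2026) treat the sketched solution as a function of a sample covariance matrix and correct it by the iterative bootstrap. Their main result, Theorem 3.1, states that for Gaussian sketches with $s\ge Cr$, the $k$-step estimator $\hat x_k$ of the ridge solution $x^*$ satisfies
$$
\|\mathbb E\hat x_k-x^*\|_\infty\lesssim_{k,\sigma_1,\gamma,\|b\|}(r/s)^{(k+2)/2}.\tag{1}
$$
Here $\sigma_1=\|A\|$, $\gamma$ is the ridge parameter, and $b$ is the response. The bound covers both the classic and the Hessian sketch. This paper proves a stronger form of (1) by elementary means.

### 1.1 Motivation

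In fixed dimension, it is classical that each bootstrap step gains a factor $1/s$. The difficulty in (1) is the dependence on $r$. Existing arguments obtain it by controlling higher derivatives of the iterated bias as a function of the covariance matrix.

We keep the covariance fixed and vary the sketch size. For a polynomial functional, the bias after $k$ steps is a finite sum $\sum_{\ell\ge k+1}\beta_\ell s^{-\ell}$. The triangle inequality alone shows that this sum is $O(1)$ for all $s\ge r$. Interpolation then forces $\beta_\ell=O(r^\ell)$. Thus the cancellation is established without any estimate, and the estimate is established without any cancellation.

### 1.2 Related work

The rate $s^{-(k+1)}$ for the iterative bootstrap in fixed dimension goes back to Hall and Martin (1988). Jiao and Han (2020) gave finite-sample bounds in the binomial model. For high-dimensional covariance matrices, Koltchinskii (2021) used orthogonally invariant functions to derive an integral representation of the iterated bias. Koltchinskii and Zhilova (2021) treated general smooth functionals by composing random homotopies and bounding Hölder norms. Liu and Schäfer (2026) deduce (1) from an adaptation of that technique, together with derivative bounds for the ridge solution. These are the closest earlier proofs we know. Our proof omits all of this machinery, although it does not aim at the full Hölder classes those methods cover.

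Linear aggregation for covariance functionals was analyzed by Koltchinskii (2025), who notes that it is much easier to handle than the bootstrap. Here one argument handles both. Chang and Kuchibhotla (2026) debias smooth functionals with a different estimator, built from sample splitting and U-statistics.

Our ingredients have earlier sources. The covariance formulation in Section 2.1 is due to Liu and Schäfer. Expanding moments of sample averages in powers of $1/s$ is classical and also appears in their analysis of aggregation. Schäfer (2024) combines the partition form of this expansion with polynomial approximation for the nonparametric bootstrap, measuring polynomials by the $\ell_1$ norm of their coefficients. The idea of controlling an expansion through a crude bound on its sum is borrowed from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024) for random matrices. Our contribution is to apply that idea to the sketch size, where it supplies the dependence on $r$.

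### 1.3 Notation

**Matrices and vectors.** The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $\mathbb S_+^d$ for the positive semidefinite $d\times d$ matrices. A *polynomial* on $\mathbb S_+^d$ is a vector-valued map whose coordinates are polynomials in the matrix entries.

**Asymptotic notation.** The constant implicit in $\lesssim$ depends only on the subscripts shown.

**Orlicz norms.** For $\alpha=1,2$, let $\|\xi\|_{\psi_\alpha}=\inf\{t>0:\mathbb E\exp(|\xi/t|^\alpha)\le2\}$. For a random vector, $\|z\|_{\psi_2}=\sup_{\|u\|=1}\|\langle z,u\rangle\|_{\psi_2}$.

### 1.4 Outline and contributions

1. Section 2 states four short lemmas: a textbook covariance bound, a geometric series, a moment expansion, and an interpolation bound.
2. Section 3 gives the main theorem, with rate $(r/s)^{k+1}$, and shows that this exponent cannot be raised.
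3. Section 4 applies the same lemmas to linear aggregation.

Theorems 3.1, 3.2, 4.1 and 4.2 imply the results with the same numbers in Liu and Schäfer (2026). All proofs are in the appendices, and none uses a result of that paper.

## 2 Sketching as a Polynomial Estimation Problem

### 2.1 Sketched ridge regression

Fix $A\in\mathbb R^{n\times r}$ of full column rank, $b\in\mathbb R^n$ and $\gamma>0$. The ridge solution is $x^*=(A^\top A+\gamma I)^{-1}A^\top b$. Its Hessian and classic sketches are
$$
\hat x_h=(A^\top S^\top SA+\gamma I)^{-1}A^\top b,\qquad
\hat x_c=(A^\top S^\top SA+\gamma I)^{-1}A^\top S^\top Sb .
$$
Let the columns of $Q\in\mathbb R^{n\times d}$ be an orthonormal basis for the column space of $A$ in the Hessian case, and of $[A\ b]$ in the classic case. In both cases $d\le r+1\le 2r$. Put $M=Q^\top A$ and $y=Q^\top b$. For $X\in\mathbb S_+^d$, define
$$
R(X)=(M^\top XM+\gamma I)^{-1},\qquad f_h(X)=R(X)M^\top y,\qquad f_c(X)=R(X)M^\top Xy .
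$$
Throughout, $f$ denotes either $f_h$ or $f_c$, and
$$
K=\sigma_1\|b\|/\gamma .
$$
Let $z_1^\top,\dots,z_s^\top$ be the rows of $\sqrt s\,SQ$. Then $x^*=f(I)$, and the sketched solution is $f(\hat\Sigma_s)$, where
$$
\hat\Sigma_s=Q^\top S^\top SQ=\frac1s\sum_{i=1}^s z_iz_i^\top .
$$
The sketch is *isotropic* if the $z_i$ are independent copies of a vector $z$ whose law does not depend on $s$ and satisfies $\mathbb Ezz^\top=I$. We assume that $\kappa=\|z\|_{\psi_2}^2$ is finite. The inequality $e^t\ge1+t$ shows that $\kappa\ge1$. A *Gaussian* sketch has independent $N(0,1/s)$ entries, so $z\sim N(0,I_d)$ and $\kappa=8/3$.

**Lemma 2.1.** *For an isotropic vector $z$ in any dimension $d$, and all $s,p\ge1$,*
$$
\big(\mathbb E\|\hat\Sigma_s-I\|^p\big)^{1/p}\lesssim_p\kappa\big(\sqrt{d/s}\vee d/s\big).
$$

### 2.2 Sketched solution is nearly a polynomial

The ridge penalty keeps $R(X)$ bounded on the whole cone. A truncated geometric series therefore has a remainder bound that holds everywhere.

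**Lemma 2.2.** *For each integer $N\ge1$ there is a polynomial $P_N$ of degree less than $N$, with $P_N(I)=x^*$, such that for all $X\in\mathbb S_+^d$,*
$$
\|f(X)-P_N(X)\|\le K\|X-I\|^N,\qquad \|P_N(X)\|\le K(1+\|X-I\|)^N .
$$
*In particular, $\|f(X)-x^*\|\le K\|X-I\|$.*

### 2.3 Bias of a polynomial as a function of the sketch size

The next lemma gives the form of the bias of a polynomial.

**Lemma 2.3.** *Let $P$ be a polynomial of degree at most $N$. Form $\hat\Sigma_s$ from independent copies of any vector $z$ with finite moments of all orders, and put $X=\mathbb Ezz^\top$. There are vectors $\beta_\ell$, independent of $s$, such that*
$$
\mathbb EP(\hat\Sigma_s)=P(X)+\sum_{\ell=1}^N\beta_\ell s^{-\ell}\qquad\text{for all }s\ge1 .
$$
*For $z\sim N(0,X)$, each $\beta_\ell$ is a polynomial in $X$ of degree at most $N$, which we denote by $\mathcal D_\ell P$.*

We will never compute these coefficients. Their size follows from the last lemma.

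**Lemma 2.4.** *Let $\rho,D\ge1$ be integers and let $q(s)=\sum_{\ell=0}^D\beta_\ell s^{-\ell}$ have vector coefficients. If $\|q(s)\|\le L$ for all integers $s\ge\rho$, then $\|\beta_\ell\|\lesssim_D L\rho^\ell$ for every $\ell$.*

## 3 Iterative Bootstrap

Consider a Gaussian sketch. Set $\hat\Sigma_{(0)}=I$ and $\hat\Sigma_{(1)}=\hat\Sigma_s$. Given $\hat\Sigma_{(j)}$, let $\hat\Sigma_{(j+1)}$ be the sample second-moment matrix of $s$ independent draws from $N(0,\hat\Sigma_{(j)})$. We may realize this chain as
$$
\hat\Sigma_{(j+1)}=\hat\Sigma_{(j)}^{1/2}\,W_{j+1}\,\hat\Sigma_{(j)}^{1/2},\tag{2}
$$
where $W_1,W_2,\dots$ are independent copies of $\hat\Sigma_s$. The $k$-step parametric bootstrap estimator is
$$
\hat x_k=\sum_{j=1}^{k+1}(-1)^{j+1}\binom{k+1}{j}f(\hat\Sigma_{(j)}).\tag{3}
$$
For continuous $g$ of polynomial growth, define the bias operator
$$
(\mathcal B_sg)(X)=\mathbb Eg(X^{1/2}W_1X^{1/2})-g(X).
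$$
The Markov property and the binomial theorem give
$$
(\mathcal B_s^mg)(I)=\sum_{j=0}^m(-1)^{m-j}\binom mj\,\mathbb Eg(\hat\Sigma_{(j)}).\tag{4}
$$
In particular, $\mathbb E\hat x_k-x^*=(-1)^k(\mathcal B_s^{k+1}f)(I)$.

**Theorem 3.1.** *For the Gaussian Hessian sketch and the Gaussian classic sketch, every $b\in\mathbb R^n$, every $k\ge0$ and every $s\ge1$,*
$$
\|\mathbb E\hat x_k-x^*\|\lesssim_k\frac{\sigma_1\|b\|}{\gamma}\Big(\frac rs\Big)^{k+1}.
$$

This implies (1), because $\|\cdot\|_\infty\le\|\cdot\|$ and $(r/s)^{k+1}\le C^{-k/2}(r/s)^{(k+2)/2}$ when $s\ge Cr$. Adding a standard Gaussian fluctuation estimate gives a risk bound.

**Theorem 3.2.** *In the setting of Theorem 3.1, for $s\ge r$, $p\ge1$ and every unit vector $u$,*
$$
\|\langle\hat x_k-x^*,u\rangle\|_{L_p}\lesssim_{k,p,\sigma_1,\gamma,\|b\|}\frac1{\sqrt s}+\Big(\frac rs\Big)^{k+1}.
$$

If $r\asymp s^\alpha$ with $\alpha<1$, the risk is therefore $O(s^{-1/2})$ once $k+1\ge1/(2(1-\alpha))$. The bound (1) would require $k+2\ge1/(1-\alpha)$. One may also replace $\hat x_k$ by its conditional expectation given the original sketch. This preserves the bias and, by Jensen's inequality, does not increase the risk.

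The exponent in Theorem 3.1 is optimal.

**Proposition 3.3.** *For each $k\ge0$ there is a problem with $r=1$ for which, under the Gaussian Hessian sketch, $s^{k+1}(\mathbb E\hat x_k-x^*)$ has a nonzero limit as $s\to\infty$.*

## 4 Bias Reduction via Linear Aggregation

Fix $c>1$, integer sizes $s/c\le s_1<\dots<s_m=s$, and weights satisfying
$$
\sum_{j=1}^mC_j=1,\qquad\sum_{j=1}^mC_js_j^{-\ell}=0\quad(1\le\ell<m).\tag{5}
$$
The aggregated estimator is $\hat T_m=\sum_jC_jf(\hat\Sigma_{s_j})$, where different sketches may share samples. Write
$$
\Gamma=\sum_j|C_j|,\qquad\varepsilon=\kappa\big(\sqrt{r/s}\vee r/s\big).
$$

**Theorem 4.1.** *For every isotropic Hessian or classic sketch,*
$$
\|\mathbb E\hat T_m-x^*\|\lesssim_{m,c}\Gamma K\min(\varepsilon^{2m},\varepsilon).
$$

**Theorem 4.2.** *If the sketches are Gaussian, then for every $p\ge1$ and every unit vector $u$,*
$$
\|\langle\hat T_m-x^*,u\rangle\|_{L_p}\lesssim_{m,c,\sigma_1,\gamma,\|b\|}\Gamma\Big(\sqrt{\frac ps}+\frac ps+\min(\varepsilon^{2m},\varepsilon)\Big).
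$$

Liu and Schäfer assume that $\Gamma$ is bounded and obtain bias of order $\varepsilon^{m+1}$. Their bounds follow because $\min(\varepsilon^{2m},\varepsilon)\le\varepsilon^{m+1}$. For Gaussian sketches with $s\ge r$, both methods achieve bias $O((r/s)^m)$ from $m$ sketched solves.

## 5 Conclusions and Open Questions

Both debiasing methods remove the first terms of an expansion in $1/s$. Interpolation shows that each power of $1/s$ in a truncated Gaussian expansion carries at most one power of $r$. These two facts account for the dimension dependence of the bias.

We have not optimized the constants in $k$ and $m$, which would matter if the correction order grew with $s$. Proposition 3.3 determines the exponent but gives no matching lower bound for growing $r$. Like (1), Theorem 3.1 concerns the parametric bootstrap, and we have not treated resampling of rows.

## A Organization of the appendices

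Appendices B and C together form the complete proof of the main theorem. The remaining appendices treat aggregation (D), the risk bounds (E), and optimality of the exponent (F).

## B Proof of Lemmas 2.1–2.4

*Proof of Lemma 2.1.* This is the usual net argument; compare Vershynin (2018, Section 4.6). Bernstein's inequality (ibid., Section 2.8) states that an average of $s$ independent centered variables with $\psi_1$ norm at most $L$ exceeds $CL(\sqrt{t/s}\vee t/s)$ in absolute value with probability at most $2e^{-t}$, where $C$ is an absolute constant. For a unit vector $u$, it applies to the variables $\langle z_i,u\rangle^2-1$ with $L\lesssim\kappa$.

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|\hat\Sigma_s-I\|$ is at most twice the maximum of $|u^\top(\hat\Sigma_s-I)u|$ over this net. Take $t=4d\tau$ with $\tau\ge1$. A union bound gives
$$
\mathbb P\Big(\|\hat\Sigma_s-I\|>C'\tau\kappa\big(\sqrt{d/s}\vee d/s\big)\Big)\le2\cdot9^de^{-4d\tau}\le2e^{-\tau}.
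$$
Integrating in $\tau$ proves the lemma. ∎

*Proof of Lemma 2.2.* Put $\Delta=X-I$ and $H=MR(I)M^\top$, so that $0\preceq H\preceq I$ and $Mx^*=Hy$. Let $v=-Hy$ for $f_h$ and $v=(I-H)y$ for $f_c$. In either case $\|v\|\le\|b\|$. From $R(X)^{-1}=R(I)^{-1}+M^\top\Delta M$ we get
$$
f(X)=x^*+R(X)M^\top\Delta v,\qquad R(X)M^\top=R(I)M^\top-R(X)M^\top\Delta H .
$$
Substituting the second identity into the first $N-1$ times gives
$$
f(X)=\underbrace{x^*+\sum_{\ell=0}^{N-2}R(I)M^\top(-\Delta H)^\ell\Delta v}_{P_N(X)}+R(X)M^\top(-\Delta H)^{N-1}\Delta v .
$$
Both bounds follow, since $\|x^*\|\le K$ and $\|R(X)M^\top\|\le\sigma_1/\gamma$ on $\mathbb S_+^d$. ∎

*Proof of Lemma 2.3.* By linearity, it suffices to consider a monomial $P(X)=\prod_{a=1}^\nu X_{u_av_a}$ with $1\le\nu\le N$. Expand $P(\hat\Sigma_s)$ as a sum over sample indices $(i_1,\dots,i_\nu)$. Group the terms by the partition $\pi$ of $\{1,\dots,\nu\}$ that records which indices coincide. By independence,
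$$
\mathbb EP(\hat\Sigma_s)=\sum_\pi\frac{s(s-1)\cdots(s-|\pi|+1)}{s^\nu}\prod_{J\in\pi}\mathbb E\prod_{a\in J}(zz^\top)_{u_av_a}.
$$
This holds for every $s\ge1$, since the fraction vanishes when $|\pi|>s$. Each fraction is a polynomial in $1/s$ of degree less than $\nu$. Its constant term is $1$ for the partition into singletons and $0$ for every other partition. The constant term of the sum is therefore $P(X)$.

If $z\sim N(0,X)$, the expectation belonging to a block $J$ is a homogeneous polynomial of degree $|J|$ in $X$. This follows by comparing coefficients of $w$ in $\mathbb Ee^{\langle w,z\rangle}=e^{w^\top Xw/2}$. Each product over blocks thus has degree $\nu\le N$ in $X$. ∎

*Proof of Lemma 2.4.* For $i=1,\dots,D+1$,
$$
q(i\rho)=\sum_{\ell=0}^Di^{-\ell}\,(\beta_\ell\rho^{-\ell}).
$$
The Vandermonde matrix $(i^{-\ell})$ is invertible and depends only on $D$. Hence $\|\beta_\ell\rho^{-\ell}\|\lesssim_D\max_i\|q(i\rho)\|\le L$. ∎

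## C Proof of Theorem 3.1

Put $m=k+1$. We must show that $\|(\mathcal B_s^mf)(I)\|\lesssim_mK(r/s)^m$.

**Step 1: the chain stays near $I$.** For $p\ge1$, let $a_j=(\mathbb E\|\hat\Sigma_{(j)}-I\|^p)^{1/p}$. By (2),
$$
\|\hat\Sigma_{(j+1)}-\hat\Sigma_{(j)}\|\le\|\hat\Sigma_{(j)}\|\,\|W_{j+1}-I\|.
$$
Independence gives $a_{j+1}\le a_j+(1+a_j)a_1$, so $1+a_j\le(1+a_1)^j$. Lemma 2.1 and $d\le2r$ now show that, for $j\le m$,
$$
a_j\lesssim_{m,p}\begin{cases}\sqrt{r/s},&s\ge r,\\ (r/s)^m,&s<r.\end{cases}\tag{6}
$$
For $s<r$, the theorem follows by applying (4) to $f-x^*$ and using $\|f(X)-x^*\|\le K\|X-I\|$. From now on $s\ge r$.

**Step 2: replace $f$ by a polynomial.** Let $P=P_{2m}$. Insert the two bounds of Lemma 2.2 into (4), and use the triangle inequality and (6) with $p=2m$. For every $s\ge r$, this gives
$$
\|(\mathcal B_s^m(f-P))(I)\|\lesssim_mK(r/s)^m,\qquad\|(\mathcal B_s^mP)(I)\|\lesssim_mK.\tag{7}
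$$

**Step 3: interpolate.** By Lemma 2.3, $\mathcal B_s=\sum_{\ell=1}^{2m}s^{-\ell}\mathcal D_\ell$ on polynomials of degree at most $2m$. Each $\mathcal D_\ell$ preserves that space and does not depend on $s$. Taking the $m$-th power gives
$$
(\mathcal B_s^mP)(I)=\sum_{\ell=m}^{2m^2}\beta_\ell s^{-\ell}
$$
for some vectors $\beta_\ell$ independent of $s$. The second bound in (7) and Lemma 2.4 with $\rho=r$ yield $\|\beta_\ell\|\lesssim_mKr^\ell$. Since $r/s\le1$,
$$
\|(\mathcal B_s^mP)(I)\|\lesssim_mK(r/s)^m.
$$
Adding the first bound in (7) completes the proof. ∎

## D Proof of Theorem 4.1

Since $\sum_jC_j=1$, Lemma 2.2 with $N=1$ and Lemma 2.1 give $\|\mathbb E\hat T_m-x^*\|\lesssim_c\Gamma K\varepsilon$. It remains to prove the bound with $\varepsilon^{2m}$.

Put $\rho=\lceil\kappa^2r\rceil\le2\kappa^2r$, so that $\rho/s\le2\varepsilon^2$. If $s<c\rho$, then $\varepsilon^2>1/(2c)$. In that case $\varepsilon\lesssim_{m,c}\varepsilon^{2m}$ and we are done. We may therefore assume that every $s_j\ge\rho$.

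Let $P=P_{2m}$. For every integer $t\ge\rho$, Lemmas 2.1 and 2.2 give
$$
\|\mathbb E(f-P)(\hat\Sigma_t)\|\lesssim_mK(\rho/t)^m,\qquad\|\mathbb EP(\hat\Sigma_t)\|\lesssim_mK .
$$
By Lemmas 2.3 and 2.4, $\mathbb EP(\hat\Sigma_t)=x^*+\sum_{\ell=1}^{2m}\beta_\ell t^{-\ell}$ with $\|\beta_\ell\|\lesssim_mK\rho^\ell$. Hence
$$
\Big\|\mathbb Ef(\hat\Sigma_t)-x^*-\sum_{\ell=1}^{m-1}\beta_\ell t^{-\ell}\Big\|\lesssim_mK(\rho/t)^m .
$$
Set $t=s_j$ and sum with the weights $C_j$. The terms involving $\beta_\ell$ cancel by (5), and $\rho/s_j\le2c\varepsilon^2$. ∎

## E Proof of Theorem 3.2 and Theorem 4.2

The biases have been bounded, so only the fluctuations remain. We use the Maurey–Pisier inequality (Pisier, 1986): if $g,g'$ are independent standard Gaussian vectors and $F$ is smooth and integrable, then for $p\ge1$,
$$
\|F(g)-\mathbb EF(g)\|_{L_p}\le\tfrac\pi2\|\langle\nabla F(g),g'\rangle\|_{L_p}.
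$$
For a function of independent $N(0,1/s)$ variables, rescaling and integrating out $g'$ give
$$
\|F-\mathbb EF\|_{L_p}\lesssim\sqrt{p/s}\,\big(\mathbb E\|\nabla F\|^p\big)^{1/p}.\tag{8}
$$

Let $\Phi(Z)=f(Z^\top Z)$ for $Z\in\mathbb R^{s\times d}$. Put $Y=ZM$ and $R=(Y^\top Y+\gamma I)^{-1}$. Then
$$
\|R\|\le\gamma^{-1},\qquad\|RY^\top\|\le\gamma^{-1/2},\qquad\|YRY^\top\|\le1.
$$
Writing a dot for a directional derivative, we have $\dot R=-R\dot Y^\top YR-RY^\top\dot YR$. Thus $\|\dot R\|\le2\gamma^{-3/2}\|\dot Y\|$ and $\|\dot RY^\top\|\le2\gamma^{-1}\|\dot Y\|$. Since $\Phi$ equals $RM^\top y$ or $RY^\top Zy$, the product rule gives
$$
\|\dot\Phi\|\lesssim_{\sigma_1,\gamma,\|b\|}(1+\|Zy\|)\,\|\dot Z\|.\tag{9}
$$
The operator norm is at most the Frobenius norm, so (9) also bounds the Euclidean gradient of $\langle\Phi,u\rangle$.

*Proof of Theorem 4.2.* Take $Z=SQ$. Then $\|Zy\|^2$ has the law of $\|y\|^2\chi_s^2/s$, and $\mathbb E(\chi_s^2/s)^\nu\le(1+2\nu/s)^\nu$ for integers $\nu\ge1$. Taking $\nu=\lceil p\rceil$, we obtain from (8) and (9)
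$$
\|\langle f(\hat\Sigma_s)-\mathbb Ef(\hat\Sigma_s),u\rangle\|_{L_p}\lesssim_{\sigma_1,\gamma,\|b\|}\sqrt{p/s}+p/s .
$$
Apply this at each size $s_j$, sum with the weights $|C_j|$, and add Theorem 4.1. ∎

*Proof of Theorem 3.2.* Let $G_1\in\mathbb R^{s\times d}$ and $G_2,G_3,\ldots\in\mathbb R^{s\times s}$ have independent $N(0,1/s)$ entries, and put $Z_j=G_j\cdots G_1$. Given $Z_j$, the rows of $\sqrt s\,Z_{j+1}$ are independent with law $N(0,Z_j^\top Z_j)$. Hence $Z_j^\top Z_j$ has the law of $\hat\Sigma_{(j)}$.

By (9) and the product rule, $F=\langle\Phi(G_j\cdots G_1),u\rangle$ satisfies
$$
\|\nabla F\|\lesssim_{j,\sigma_1,\gamma,\|b\|}\prod_{i=1}^j(1+\|G_i\|)^2 .
$$
The factors are independent. Each has $L_p$ norm $\lesssim_p1$, by $\|G_i\|^2\le1+\|G_i^\top G_i-I\|$ and Lemma 2.1 in dimension $d\le2s$ or $s$. By (8), the centered $j$-th term of (3), paired with $u$, has $L_p$ norm $O(s^{-1/2})$. Sum over $j\le k+1$ and add Theorem 3.1. ∎

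## F Proof of Proposition 3.3

Let $A$ and $b$ be the same unit column vector, so that $f_h(x)=1/(x+\gamma)$. Put $m=k+1$. The moments of $\chi_s^2$ give
$$
\mathcal B_sx^\nu=x^\nu\Big(\prod_{i=0}^{\nu-1}(1+2i/s)-1\Big).
$$
Thus, on polynomials of bounded degree, $s\mathcal B_s$ converges to $\mathcal L=x^2\,d^2/dx^2$.

Take $P=P_{2m+1}$. By Lemma 2.2, (4) and (6), we have $(\mathcal B_s^m(f_h-P))(1)=O(s^{-m-1/2})$. Lemma 2.2 also shows that $P$ and $f_h$ have the same derivatives at $1$ through order $2m$. Therefore
$$
\lim_{s\to\infty}s^m(\mathcal B_s^mf_h)(1)=(\mathcal L^mP)(1)=(\mathcal L^mf_h)(1).
$$
Since $\mathcal L(1/x)=2/x$, the right side tends to $2^m$ as $\gamma\downarrow0$. It is therefore nonzero for every sufficiently small fixed $\gamma>0$. ∎
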